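\documentclass[letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Mt}{\widetilde{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Minimax Rates for Poisson Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the minimax risk of completing a
$d_1$-by-$d_2$ matrix from Poisson counts at about $m$ random entries, when the
entries lie in $[\beta,\alpha]$ and the nuclear norm is at most
$\alpha\sqrt{rd_1d_2}$. The result covers squared error, Hellinger loss and
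Kullback-Leibler (KL) loss, every sample size and aspect ratio, and all
intensity levels including $\beta=0$. For the maximum likelihood estimator of
Cao and Xie we remove all logarithmic factors and the minimum signal-to-noise
requirement. Small intensities change the exponent of the problem: for
$\alpha=1$, $\beta=0$ and $d=\max\{d_1,d_2\}$, the minimax squared error is of
order $(rd/m)^{1/2}$, while the minimax Hellinger and KL risks are of order
$(rd/m)^{1/3}$. The upper bounds rest on a decomposition of the nuclear norm
ball into a few exceptional rows and columns and a mixture of rank-one matrices
from a finite family.
\end{abstract}

\section{Introduction}

In photon-limited imaging and in the analysis of traffic or text, one often
observes counts at some entries of a matrix and wishes to estimate all the
underlying intensities. Cao and Xie \cite{CX} studied this problem for a
$d_1$-by-$d_2$ matrix $M$ with $\beta\le M_{ij}\le\alpha$ and
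$\|M\|_*\le\alpha\sqrt{rd_1d_2}$, building on one-bit matrix completion
\cite{DPBW}. Write $N=d_1d_2$ and $d=\max\{d_1,d_2\}$, and let $m=pN$ be the
expected number of observations. For $m\ge(d_1+d_2)\log N$, their Theorem~2
bounds the mean squared error of the constrained maximum likelihood estimator
(MLE) by a constant times
\begin{equation}
\Big(1+\frac{(\alpha-\beta)^2}{\beta}\Big)\,\frac{\alpha+\log N}{\beta}\;
\alpha^2\sqrt{\frac{rd}{m}}. \label{eq:CX}
\end{equation}
Their lower bound assumes $1\le\beta\le\alpha/2$ and is of order
$\min\{1,\alpha^{3/2}\sqrt{rd/m}\}$. They conjectured that a logarithmic gap is
intrinsic to Poisson data.

Related work has mostly treated other classes. Lafond \cite{Laf} assumes low
rank for the natural parameters, and Soni et al.\ \cite{SJHG} assume a sparse
factorization; both keep the intensities away from zero. Bounds without
logarithmic factors are known for exactly low-rank matrices when the sample is
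large enough \cite{Klopp,LW}, for sparse rank-one Poisson arrays \cite{ZZ}, and
for the smaller max-norm ball \cite{SS,FS,CZ}. The corresponding nuclear norm
bound in \cite{FS} loses a logarithm.

The closest work is that of McRae and Davenport \cite{MD}, who obtain Frobenius
norm bounds for Poisson matrices of exact rank that are optimal up to an
additive logarithmic term. Their spectral norm estimate also applies to the
projection of the rescaled data onto the class of \cite{CX}, and gives a mean
squared error of order
\begin{equation}
\Big(\sqrt{\alpha}+\alpha\sqrt{1-p}
+\max\{\alpha,\log d\}\sqrt{\frac{\log d}{pd}}\Big)\,
\alpha\sqrt{\frac{rd}{m}}. \label{eq:MD}
\end{equation}
For square matrices and fixed $\alpha$, this has no logarithm once
$m\gtrsim d\log^3d$, so we do not claim that case of the squared error rate as
new. However, (\ref{eq:MD}) is not sharp for sparser samples, nor in general
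when $p$ is near $1$ or $\beta$ is near $\alpha$, and it does not concern the
MLE. McRae and Davenport leave likelihood-based losses open, pointing out that
the entrywise square root of a low-rank matrix need not have low rank.

In this paper we find the minimax risk over the class of \cite{CX} as a function
of all six parameters, up to absolute constants, in squared error, Hellinger
loss and KL loss. Three consequences stand out. (1) For $1\le\beta\le\alpha/2$,
the bound (\ref{eq:CX}) for the MLE improves to
$\alpha^2\min\{1,\sqrt{rd/m}\}$ at every sample size, and for $p\le1/2$ no
estimator does better. Thus there is no logarithmic gap, and neither bound of
\cite{CX} has the correct power of $\alpha$. (2) The MLE needs no lower bound on
the intensities: for $p\le1/2$ it is rate optimal in Hellinger loss even at
$\beta=0$. (3) The Hellinger and KL risks have a transition at
$\beta=(\alpha^2rd/m)^{1/3}$, below which the contribution of the counting noise
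decays as $m^{-1/3}$ instead of $m^{-1/2}$. To our knowledge, the Hellinger and
KL rates and the general form of the squared error rate are new.

Several ingredients come from earlier work. Srebro and Shraibman \cite{SS} used
Grothendieck's inequality to bound Rademacher averages of matrix classes.
Separate treatment of exceptional rows, columns or entries appears in
\cite{KMO,LLV,ShSh}; there the exceptional part is determined by the sampling,
whereas ours depends on the candidate matrix. Evaluating the likelihood at a
midpoint is a device of van de Geer \cite{vdG}. Our use of the chain rule for
mutual information follows Yang and Barron \cite{YB} and Montanari \cite{Mon}.
The lower bound uses repeated blocks as in \cite{DPBW}, and separates noise from
missing data as in \cite{MD}. An exponent $1/3$ is also known in sequential
prediction with logarithmic loss \cite{BFR}.

Section~\ref{sec:model} describes the model and the estimators.
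Section~\ref{sec:bounds} states the upper and lower bounds, and
Section~\ref{sec:alg} discusses computation. The proofs of the theorems are in
the appendices.

We write $\|X\|_*$, $\|X\|_F$ and $\|X\|_\infty$ for the nuclear norm, the
Frobenius norm and the largest absolute entry. A single index $q=(i,j)$ runs
over the $N$ entries. The letters $C,c$ and the symbols
$\lesssim,\gtrsim,\asymp$ involve only positive absolute constants. For
$x,y\ge0$, let $D(x\|y)=x\log(x/y)-x+y$, with $0\log0=0$. The three losses are
\[
R(M,X)=\frac1N\|M-X\|_F^2,\quad
H(M,X)=\frac1N\sum_q\big(\sqrt{M_q}-\sqrt{X_q}\big)^2,\quad
D(M\|X)=\frac1N\sum_qD(M_q\|X_q).
\]
The Hellinger loss $H$ dominates the quantity $d_H^2$ of \cite{CX}. We often use
\begin{equation}
\frac{(x-y)^2}{4\max\{x,y\}}\le(\sqrt x-\sqrt y)^2\le D(x\|y)\le\frac{(x-y)^2}{y}.
\label{eq:elem}
\end{equation}

\section{Formulation}\label{sec:model}

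\subsection{Matrix completion}

Fix $0\le\beta<\alpha$, $r\ge1$ and $0<m\le N$. Put $\rho=\alpha\sqrt r$ and
$\Delta=\alpha-\beta$. The unknown matrix $M$ belongs to
\[
\cS=\big\{X\in[\beta,\alpha]^{d_1\times d_2}:\ \|X\|_*\le\rho\sqrt N\big\}.
\]
The variables $Y_q\sim\mathrm{Poisson}(M_q)$ and
$\omega_q\sim\mathrm{Bernoulli}(p)$, with $p=m/N$, are all independent. We
observe $\Omega=\{q:\omega_q=1\}$ and $Y_\Omega=(Y_q)_{q\in\Omega}$. The MLE of
\cite{CX} and the least squares estimator are
\[
\Mh\in\arg\max_{X\in\cS}F(X),\quad F(X)=\sum_{q\in\Omega}(Y_q\log X_q-X_q),
\qquad
\Mt\in\arg\min_{X\in\cS}\sum_{q\in\Omega}(Y_q-X_q)^2.
\]
Ties may be broken arbitrarily.

\subsection{Minimax risks}

Let $\fM_R=\inf_X\sup_{M\in\cS}\E R(M,X)$, where $X$ ranges over all estimators
with nonnegative entries. Define $\fM_H$ and $\fM_D$ in the same way. The rates
are expressed through
\[
\eta=\alpha\sqrt{\frac{rd}{m}},\qquad
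\theta=\max\{\beta,\eta^{2/3}\},\qquad
\nu=\frac{\eta}{\sqrt\theta}=\min\Big\{\frac{\eta}{\sqrt\beta},\ \eta^{2/3}\Big\}.
\]
The number $\theta$ acts as an effective minimum intensity. Note that
\begin{equation}
\theta=\max\{\beta,\nu\}. \label{eq:theta}
\end{equation}

\section{Performance Bounds}\label{sec:bounds}

\subsection{Upper bounds}

Define
\[
U_H=\min\Big\{\frac{\Delta^2}{\alpha},\ \nu+\frac{\Delta}{\alpha}\eta\Big\},
\qquad
U_R=\min\big\{\Delta^2,\ (\sqrt\alpha+\Delta)\eta\big\}.
\]

\begin{theorem}[Matrix completion; upper bound]\label{thm:upper}
For every $M\in\cS$, each of the following bounds holds with probability at
least $1-e^{-d}$, and also in expectation:
\[
H(M,\Mh)\le CU_H,\qquad
R(M,\Mh)\le C\min\{\Delta^2,\ \alpha\nu+\Delta\eta\},\qquad
R(M,\Mt)\le CU_R.
\]
\end{theorem}

The proof has two parts. First, we bound empirical processes over $\cS$ using
both of its constraints. This avoids the spectral norm of a sparse random matrix
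and the largest count, which produce the logarithms in \cite{CX}. Second, we
compare $\Mh$ with a copy of $M$ raised to level $\theta$, and evaluate the
likelihood halfway between them. The functions that arise are then Lipschitz
even when $\beta=0$.

\begin{remark}
Theorem~\ref{thm:upper} replaces the first two factors of (\ref{eq:CX}) by at
most $1+\beta^{-1/2}$, with no condition on $m$. The failure probability drops
from $C/N$ to $e^{-d}$. For fixed $\alpha$ and $r$, the MLE is consistent
whenever $m/d\to\infty$, uniformly in $\beta\ge0$.
\end{remark}

The KL loss can be much larger than $H$ when $\alpha/\beta$ is large.
Nevertheless, the same rate can be attained.

\begin{theorem}[Upper bound for KL divergence]\label{thm:KL}
There is an estimator $M^\star$ with
$\sup_{M\in\cS}\E D(M\|M^\star)\le CU_H$.
\end{theorem}

For the proof we place a prior on $M$. Outside a few rows and columns, $M$ is
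the conditional mean of a random rank-one matrix of entropy $O(d)$. A typical
new count therefore carries information $O(d/m)$ about that matrix, and we
convert this into a bound on the Bayes risk.

\subsection{Lower bound and minimax rates}

Define
\[
A_R=\min\{\Delta^2,\ \alpha,\ \sqrt\alpha\,\eta\},\qquad
A_H=\min\{\Delta^2/\alpha,\ 1,\ \nu\},\qquad
Q=\Delta\min\{\Delta,\eta\}.
\]
Here $A_R$ and $A_H$ measure the cost of the counting noise, and $Q$ the cost of
the missing entries. We assume $\alpha\sqrt r\ge2\beta$, so that the baseline
$\beta$ does not exhaust the nuclear norm. This holds if either $r\ge4$ or
$\alpha\ge2\beta$; the lower bound of \cite{CX} assumes both.

\begin{theorem}[Matrix completion; lower bound]\label{thm:lower}
If $\alpha\sqrt r\ge2\beta$, then
\[
\fM_R\ge c\big(A_R+(1-p)Q\big),\qquad
\fM_D\ge\fM_H\ge c\big(A_H+(1-p)Q/\alpha\big).
\]
\end{theorem}

The proof hides independent bits in blocks of entries. Each block is either
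short enough to be missed by the sample, or has a contrast small enough to be
masked by the noise. The bounds are attained for every $p\in(0,1]$.

\begin{theorem}[Minimax rates]\label{thm:minimax}
If $\alpha\sqrt r\ge2\beta$, then
\begin{align*}
\fM_R&\asymp\min\{\Delta^2,\ \alpha,\ \sqrt\alpha\,\eta\}
+(1-p)\Delta\min\{\Delta,\eta\},\\
\fM_H\asymp\fM_D&\asymp
\min\Big\{\frac{\Delta^2}{\alpha},\ 1,\ \frac{\eta}{\sqrt\beta},\ \eta^{2/3}\Big\}
+(1-p)\frac{\Delta}{\alpha}\min\{\Delta,\eta\}.
\end{align*}
If also $p\le1/2$, then $\fM_R\asymp U_R$ and $\fM_H\asymp\fM_D\asymp U_H$.
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:minimax} with $p\le1/2$, the MLE is rate
optimal for $H$, and least squares is rate optimal for $R$. The MLE is also rate
optimal for $R$ when $\beta\ge\min\{1,\alpha/2\}$, since then
$\alpha\nu\le2(\sqrt\alpha+\Delta)\eta$. We do not claim this for smaller
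$\beta$.
\end{remark}

\begin{remark}
For $\alpha=1$, $\beta\le1/2$ and $rd\le m\le N$, Theorem~\ref{thm:minimax}
reads
\[
\fM_R\asymp\Big(\frac{rd}{m}\Big)^{1/2},\qquad
\fM_H\asymp\fM_D\asymp
\min\Big\{\Big(\frac{rd}{\beta m}\Big)^{1/2},\ \Big(\frac{rd}{m}\Big)^{1/3}\Big\}.
\]
Hence no KL bound of order $m^{-1/2}$, such as \cite[Corollary~1]{CX}, can hold
uniformly in $\beta$.
\end{remark}

\section{Algorithms}\label{sec:alg}

Both $\Mh$ and $\Mt$ solve convex programs over the feasible set of \cite{CX},
with no further tuning. The estimator $M^\star$ comes from a minimax theorem,
and we do not know how to compute it efficiently.

A computable substitute loses a factor that does not depend directly on the
dimensions. Taylor's theorem for $s\mapsto D(s^2\|1)$, whose second derivative
is $4+4\log s$, gives
$D(x\|y)\le(2+\max\{0,\log(x/y)\})(\sqrt x-\sqrt y)^2$. Suppose
$\theta\le\alpha$. Replacing $\Mh_q$ by $\max\{\Mh_q,\theta\}$ moves its square
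root by at most $\sqrt\nu$. By Theorem~\ref{thm:upper}, the resulting estimator
has KL risk at most $C(2+\log(\alpha/\theta))(\nu+\Delta\eta/\alpha)$.

\section{Conclusions}

We have found the minimax rates of Poisson matrix completion over the bounded
nuclear norm ball in three losses. They contain no logarithmic factor and
require no minimum intensity, although small intensities slow the Hellinger and
KL rates from $m^{-1/2}$ to $m^{-1/3}$. It remains open whether a convex program
attains the exact KL rate for all parameters.

\appendices

\section{Proofs of the upper bounds}

For a random variable $Z\ge0$ and a number $a>0$, write $Z\preceq a$ if
$\E\exp(dZ/(Ca))\le e^d$ for an absolute constant $C$. This implies
$\E Z\le Ca$ and $\Prob(Z>2Ca)\le e^{-d}$. By convexity, $Z_1\preceq a_1$ and
$Z_2\preceq a_2$ imply $Z_1+Z_2\preceq a_1+a_2$.

Call a family of nonrandom functions $\phi_q:[\beta,\alpha]\to\mathbb R$
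\emph{admissible} if each is $1$-Lipschitz and there is an $X^0\in\cS$ with
$\phi_q(X^0_q)=0$ for all $q$.

\subsection{Proof of Theorem \ref{thm:upper}}

The theorem follows from two deviation bounds, which are proved in the next
subsection.

\begin{lemma}[Uniform deviations]\label{lem:dev}
Let $2m\ge d$ and let $(\phi_q)$ be admissible. Then
\begin{equation}
\sup_{X\in\cS}\Big|\frac1m\sum_{q\in\Omega}\phi_q(X_q)
-\frac1N\sum_q\phi_q(X_q)\Big|\preceq\eta. \label{eq:samp}
\end{equation}
If moreover $u\ge d/m$, and $w_q\ge\max\{M_q,u\}$ are nonrandom, then
\begin{equation}
\sup_{X\in\cS}\Big|\frac1m\sum_{q\in\Omega}\frac{Y_q-M_q}{w_q}\,\phi_q(X_q)\Big|
\preceq\frac{\eta}{\sqrt u}. \label{eq:noise}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Maximum likelihood.} We always have
$H(M,\Mh)\le(\sqrt\alpha-\sqrt\beta)^2\le\Delta^2/\alpha$, so assume
$\nu+\Delta\eta/\alpha\le\Delta^2/\alpha$. Then $\eta\le\alpha$, which gives
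$m\ge d$. Also $\nu\le\alpha$, which gives
$\theta\ge\eta^2/\alpha^2\ge d/m$ and, by (\ref{eq:theta}), $\theta\le\alpha$.

If $\theta=\beta$, let $M'=M$. Otherwise $\theta=\nu$, and we let
$M'_q=(1-\theta/\alpha)M_q+\theta$. This is a convex combination of $M$ and the
constant matrix $\alpha$, which lies in $\cS$ because $r\ge1$. In both cases
\[
M'\in\cS,\qquad M'_q\ge\max\{M_q,\theta\},\qquad M'_q-M_q\le\nu.
\]
Define
\[
g_q(x)=M'_q\log\frac{x+M'_q}{2M'_q},\qquad
k_q(x)=\frac{x-M'_q}{2}-g_q(x)=D\Big(M'_q\,\Big\|\,\frac{x+M'_q}{2}\Big).
\]
Both functions vanish at $M'_q$. On $[\beta,\alpha]$ we have $0\le g_q'\le1$ and
$|k_q'(x)|=|x-M'_q|/(2x+2M'_q)\le\Delta/\alpha$. Hence $(g_q)$ and
$(\alpha k_q/\Delta)$ are admissible.

Since $F$ is concave and $F(\Mh)\ge F(M')$,
\[
0\le F\Big(\frac{\Mh+M'}{2}\Big)-F(M')
=\sum_{q\in\Omega}\Big[\frac{Y_q-M'_q}{M'_q}g_q(\Mh_q)-k_q(\Mh_q)\Big].
\]
Using $g_q/M'_q\ge-\log2$ and $0\le M'_q-M_q\le\nu$, we obtain
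\[
\frac1m\sum_{q\in\Omega}k_q(\Mh_q)
\le\Big|\frac1m\sum_{q\in\Omega}\frac{Y_q-M_q}{M'_q}g_q(\Mh_q)\Big|
+\nu\frac{|\Omega|}{m}.
\]
The first term is $\preceq\nu$ by (\ref{eq:noise}) with $u=\theta$. So is the
second, because $\E e^{s|\Omega|}\le e^{2sm}$ for $s=d/(2m)\le1$. Now
(\ref{eq:samp}) gives $N^{-1}\sum_qk_q(\Mh_q)\preceq\nu+\Delta\eta/\alpha$.

For $x\ge0$ and $y>0$,
\[
\Big|\sqrt{\tfrac{x+y}{2}}-\sqrt y\Big|
=\frac{|x-y|/2}{\sqrt{(x+y)/2}+\sqrt y}\ge\frac{|\sqrt x-\sqrt y|}{4}.
\]
Together with (\ref{eq:elem}) and $(\sqrt{M'_q}-\sqrt{M_q})^2\le\nu$, this shows
that $(\sqrt x-\sqrt{M_q})^2\le32k_q(x)+2\nu$. Hence $H(M,\Mh)\preceq U_H$. The
bound on $R(M,\Mh)$ follows from $R\le4\alpha H$.

\emph{Least squares.} We always have $R(M,\Mt)\le\Delta^2$, so assume
$(\sqrt\alpha+\Delta)\eta\le\Delta^2$. Then $\eta\le\alpha$ gives $m\ge d$, and
$\sqrt\alpha\,\eta\le\alpha^2$ gives $\alpha\ge d/m$. The first-order optimality
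condition on the convex set $\cS$ yields
\begin{equation}
\frac1m\sum_{q\in\Omega}(\Mt_q-M_q)^2
\le\frac1m\sum_{q\in\Omega}(Y_q-M_q)(\Mt_q-M_q). \label{eq:ls}
\end{equation}
By (\ref{eq:noise}) with $u=w_q=\alpha$ and $\phi_q(x)=x-M_q$, the right side is
$\preceq\sqrt\alpha\,\eta$. Applying (\ref{eq:samp}) to
$\phi_q(x)=(x-M_q)^2/(2\Delta)$ gives
$R(M,\Mt)\preceq(\sqrt\alpha+\Delta)\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dev}}

We use Grothendieck's inequality in the following form (see \cite{SS}). If
$x_i,y_j$ are vectors of Euclidean norm at most one, then the matrix
$(\langle x_i,y_j\rangle)$ lies in
$2\conv\{\sigma\tau^\intercal:\sigma\in\{\pm1\}^{d_1},\tau\in\{\pm1\}^{d_2}\}$.

\begin{lemma}[Decomposition]\label{lem:dec}
For each $t\ge1$ there are a family $\cF_t=-\cF_t$ of at most $e^{5d}$ matrices
and a family $\cB_t$ of at most $e^{2d}$ sets of entries such that:
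\begin{enumerate}
\item $\|\Lambda\|_F^2\le N$ and $\|\Lambda\|_\infty\le t$ for all
$\Lambda\in\cF_t$, and $|B|\le2N/t$ for all $B\in\cB_t$;
\item if $K>0$ and $\|X\|_*\le K\sqrt N$, then setting the entries of $X$ in a
suitable $B\in\cB_t$ to zero gives a matrix in $8K\conv\cF_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V_n=\{v\in\mathbb Z^n:\|v\|_2^2\le4n,\ \|v\|_\infty\le2\sqrt t\}$.
Then
\[
|\mathcal V_n|\le e^{n/2}\Big(\sum_{z\in\mathbb Z}e^{-z^2/8}\Big)^n
\le\big(e^{1/2}(1+\sqrt{8\pi})\big)^n\le10^n.
\]
Let $\cF_t=\{uv^\intercal/4:u\in\mathcal V_{d_1},v\in\mathcal V_{d_2}\}$. Let
$\cB_t$ consist of all unions of at most $d_1/t$ rows and at most $d_2/t$
columns. The cardinality bounds and the first property follow.

Let $X=U\Sigma V^\intercal$ be a singular value decomposition and put
$S=(\Sigma/(K\sqrt N))^{1/2}$. Let $x_i$ and $y_j$ be the rows of
$\sqrt{d_1}\,US$ and $\sqrt{d_2}\,VS$. Then
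\[
X_{ij}=K\langle x_i,y_j\rangle,\qquad
\sum_i\|x_i\|_2^2\le d_1,\qquad\sum_j\|y_j\|_2^2\le d_2.
\]
Let $B\in\cB_t$ be the union of the rows with $\|x_i\|_2^2>t$ and the columns
with $\|y_j\|_2^2>t$. Put $a_i=0$ on those rows and $a_i=\lceil\|x_i\|_2\rceil$
on the others, and define $b_j$ likewise. Then $a\in\mathcal V_{d_1}$ and
$b\in\mathcal V_{d_2}$.

Put $x_i'=x_i/a_i$ and $y_j'=y_j/b_j$, read as zero when the denominator
vanishes. These vectors have norm at most one, and the matrix zeroed on $B$ has
entries $Ka_ib_j\langle x_i',y_j'\rangle$. Since $\mathcal V_n$ is invariant
under sign changes of coordinates, Grothendieck's inequality gives the second
property.
\end{proof}

\begin{lemma}[Multiplier inequality]\label{lem:mult}
Let $(\phi_q)$ be admissible. Let $\zeta_q$ be independent random variables,
independent of $\Omega$, with $\E e^{|\zeta_q|/b}\le1+\kappa$ for some $b>0$ and
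$\kappa\ge d/m$. Then
\[
Z:=\sup_{X\in\cS}\Big|\frac1m\sum_q(\omega_q\zeta_q-p\,\E\zeta_q)\phi_q(X_q)\Big|
\preceq b\sqrt\kappa\,\eta.
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt{\kappa m/d}\ge1$, $\xi_q=\omega_q\zeta_q/(bt)$ and
$W_q=\epsilon_q\xi_q$, where the $\epsilon_q$ are independent uniform signs. Then
$\E e^{t|W_q|}\le1+p\kappa$ and $Np\kappa=t^2d$.

For $|s|\le1$ we have $\cosh(sx)\le1+s^2(e^{|x|}-1)$. Hence, for
$\Lambda\in\cF_t$,
\[
\E e^{\langle W,\Lambda\rangle}=\prod_q\E\cosh(\Lambda_qW_q)
\le\prod_q\big(1+p\kappa\Lambda_q^2/t^2\big)\le e^d.
\]
Jensen's inequality gives $\E e^{|W_q|}\le e^{p\kappa/t}$, so
$\E\exp\sum_{q\in B}|W_q|\le e^{2d}$ for $B\in\cB_t$. Summing over the two
families, we find that
$V_1=\max_{\Lambda}\langle W,\Lambda\rangle$ and
$V_2=\max_B\sum_{q\in B}|W_q|$ both satisfy $\E e^{V_i}\le e^{6d}$.

For $X\in\cS$ we have $\|X-X^0\|_*\le2\rho\sqrt N$ and
$\|X-X^0\|_\infty\le2\rho$. Lemma~\ref{lem:dec} therefore gives
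\[
V:=\sup_{X\in\cS}|\langle W,X-X^0\rangle|\le16\rho V_1+2\rho V_2,
\]
and by convexity $\E e^{V/(18\rho)}\le e^{6d}$.

The contraction principle \cite[Theorem~4.12]{LT} states that
\[
\E\Phi\Big(\frac12\sup_{s\in T}\Big|\sum_q\epsilon_q\psi_q(s_q)\Big|\Big)
\le\E\Phi\Big(\sup_{s\in T}\Big|\sum_q\epsilon_qs_q\Big|\Big)
\]
for bounded $T$, convex increasing $\Phi\ge0$, and $1$-Lipschitz $\psi_q$ with
$\psi_q(0)=0$. Extend $\phi_q$ to a $1$-Lipschitz function on $\mathbb R$.
Conditionally on $\xi$, we apply the principle with
$s_q=\xi_q(X_q-X_q^0)$ and $\psi_q(s)=\xi_q\phi_q(X^0_q+s/\xi_q)$, taking
$\psi_q=0$ if $\xi_q=0$. Symmetrization followed by contraction gives
\[
\E\exp\frac{mZ}{72\rho bt}
\le\E\exp\Big(\frac{1}{36\rho}\sup_{X\in\cS}\Big|\sum_qW_q\phi_q(X_q)\Big|\Big)
\le\E e^{V/(18\rho)}\le e^{6d}.
\]
Since $m/(\rho bt)=d/(b\sqrt\kappa\,\eta)$, Jensen's inequality proves the claim
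with $C=432$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
For (\ref{eq:samp}), use Lemma~\ref{lem:mult} with $\zeta_q=1$, $b=1$ and
$\kappa=2$. For (\ref{eq:noise}), take $\zeta_q=(Y_q-M_q)/w_q$, which has mean
zero. The Poisson moment generating function gives
\[
\E e^{s|Y_q-M_q|}\le\min\big\{e^{3sM_q},\ 2e^{s^2M_q}\big\},\qquad0\le s\le1.
\]
If $u\le1$, choose $s=u/w_q$. Then $\E e^{u|\zeta_q|}\le e^{3u}\le1+20u$, so we
take $b=1/u$ and $\kappa=20u$. If $u>1$, choose $s=\sqrt u/w_q$. Then
$\E e^{\sqrt u|\zeta_q|}\le2e$, so we take $b=1/\sqrt u$ and $\kappa=20$. In
both cases $\kappa\ge d/m$ and $b\sqrt\kappa=\sqrt{20/u}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:KL}}

We first relate the KL loss at one entry to mutual information, denoted by
$\mathrm I(\cdot\,;\cdot)$.

\begin{lemma}\label{lem:scalar}
Let $(x,G)$ be a random pair taking finitely many values, with $x\ge0$. Given
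$(x,G)$, let $Y\sim\mathrm{Poisson}(x)$. Let $z>0$ be a number with $z\ge\E x$,
and put $\kappa=z/(1+z)$ and $\ell=\log(1+Y/(1+z))$. Then $\E\ell\le\kappa$, and
\begin{align}
\E D(x\|z)&\le\frac2\kappa\Cov(x,\ell)+2(z-\E x), \label{eq:cov}\\
\Cov(\lambda,\ell)&\le\mathrm I(G;Y)+\kappa\,\E\lambda^2
\quad\text{for every }\lambda=\lambda(G)\in[-1,1]. \label{eq:DV}
\end{align}
\end{lemma}

\begin{proof}
Let $P_u\sim\mathrm{Poisson}(u)$ and $\gamma(u)=\E\log(1+P_u/(1+z))$. Then
$0\le\gamma(u)\le u/(1+z)$, so $\E\ell\le\kappa$ and $\gamma(z)\le\kappa$.
Differentiating the Poisson series and using Jensen's inequality gives
\[
\gamma'(u)=\E\log\Big(1+\frac1{1+z+P_u}\Big)\ge\E\frac1{2+z+P_u}
\ge\frac{1}{2+z+u}\ge\frac{\kappa}{2\max\{u,z\}}.
\]
Thus $(2/\kappa)(x-z)(\gamma(x)-\gamma(z))$ is at least $(x-z)^2/z$ when
$x\le z$, and at least $(x-z)\log(x/z)=D(x\|z)+D(z\|x)$ when $x\ge z$. In both
cases it is at least $D(x\|z)$. Now (\ref{eq:cov}) follows from
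\[
\E\big[(x-z)(\gamma(x)-\gamma(z))\big]
=\Cov(x,\ell)+(z-\E x)(\gamma(z)-\E\ell)
\le\Cov(x,\ell)+\kappa(z-\E x).
\]

Next, $\ell\ge0$ and $\E e^\ell\le1+\kappa$. For $|s|\le1$ we have
$e^{s\ell}\le1+s\ell+s^2(e^\ell-1)$, and hence
$\E e^{s(\ell-\E\ell)}\le e^{\kappa s^2}$. So the function
$f=\lambda(\ell-\E\ell)-\kappa\lambda^2$ satisfies $\E_{\otimes}e^f\le1$, where
$\E_\otimes$ refers to the product of the laws of $G$ and $Y$. The
Donsker--Varadhan inequality $\E f\le\mathrm I(G;Y)+\log\E_\otimes e^f$ gives
(\ref{eq:DV}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
If $\beta>\alpha/2$, then $D\le8H$ on $\cS$ by (\ref{eq:elem}), and $\Mh$
suffices. The constant estimator $\alpha$ has KL loss at most $\Delta^2/\alpha$.
We may therefore assume $\beta\le\alpha/2$ and $\eta+\nu\le\alpha$, and it is
enough to attain risk $152(\eta+\nu)$. Put
\[
\kappa_0=\frac{\theta}{1+\theta},\qquad t=\sqrt{\frac{\kappa_0m}{d}},
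\qquad\text{so that}\qquad
\frac\rho t=\eta\sqrt{1+1/\theta}\le\eta+\nu.
\]
In particular $t\ge1$. Also $\theta\le\alpha$ by (\ref{eq:theta}).

\emph{Reduction to a prior.} The sample space is countable, so the estimators
with entries in $[\theta,\alpha]$ form a compact, convex, metrizable set in the
product topology. For a finitely supported prior on $\cS$, the average risk is
convex in the estimator, and continuous by dominated convergence. It is affine
in the prior. Under these conditions, Fan's minimax theorem \cite{Fan} permits
exchanging the minimum over estimators with the supremum over such priors. It
therefore suffices to treat one finitely supported prior. By convexity of the
loss, we may use a randomized estimator.

\emph{A latent variable of small entropy.} For each $M$ in the support,
Lemma~\ref{lem:dec} provides a set $B=B(M)\in\cB_t$ and a distribution on
$\cF_t$. Given $M$, draw $\Lambda$ from this distribution, independently of
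$(Y,\Omega)$. Writing $\chi_q$ for the indicator of $q\in B$, we have
\begin{equation}
M_q=8\rho\,\E[\Lambda_q\mid M]+M_q\chi_q. \label{eq:latent}
\end{equation}
The pair $G=(B,\Lambda)$ takes at most $e^{7d}$ values. So
$f(A)=\mathrm I(G;Y_A)$ lies in $[0,7d]$ for every fixed set $A$ of entries.

Let $\Omega_s$ be an independent random set that contains each entry with
probability $s$, independently over entries. Let $T_q$ consist of
$\Omega_s\setminus\{q\}$ and the counts on that set. Differentiating the
polynomial $\E f(\Omega_s)$ and using the chain rule for information gives
\[
\frac{\partial}{\partial s}\E f(\Omega_s)
=\sum_q\E\big[f(\Omega_s\cup\{q\})-f(\Omega_s\setminus\{q\})\big]
=\sum_q\mathrm I(G;Y_q\mid T_q).
\]
By the mean value theorem, there is an $s\in(0,p)$ with
\begin{equation}
\frac1N\sum_q\mathrm I(G;Y_q\mid T_q)\le\frac{7d}{m}=\frac{7\kappa_0}{t^2}.
\label{eq:info}
\end{equation}
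We generate this $\Omega_s$ by thinning $\Omega$, and estimate $M_q$ by
$z_q=\max\{\theta,\E[M_q\mid T_q]\}$.

\emph{Risk at one entry.} Fix $q$ and a value of $T_q$. Let $\E'$ and $\Cov'$
refer to the conditional law, and let $J$ be the mutual information of $G$ and
$Y_q$ under it. Since $T_q$ does not involve $Y_q$, Lemma~\ref{lem:scalar}
applies with $x=M_q$ and $z=z_q$. Here $\kappa\ge\kappa_0$, and
$z-\E'x\le\theta-\beta\le\nu$. Given $M$, the matrix $\Lambda$ is independent of
$(T_q,Y_q)$. Hence (\ref{eq:latent}) gives
\[
\Cov'(M_q,\ell)=8\rho\Cov'(\Lambda_q,\ell)+\Cov'(M_q\chi_q,\ell).
\]
We use (\ref{eq:DV}) with $\lambda=\Lambda_q/t$ and with $\lambda=\chi_q$. Since
$\ell\ge0$ and $\E'\ell\le\kappa$,
\[
\Cov'(\Lambda_q,\ell)\le tJ+\frac\kappa t\E'\Lambda_q^2,\qquad
\Cov'(M_q\chi_q,\ell)\le\alpha\E'[\chi_q\ell]\le\alpha(J+2\kappa\E'\chi_q).
\]
Substituting into (\ref{eq:cov}),
\[
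\E'D(M_q\|z_q)\le2\nu
+16\rho\Big(\frac{tJ}{\kappa_0}+\frac{\E'\Lambda_q^2}{t}\Big)
+2\alpha\Big(\frac{J}{\kappa_0}+2\E'\chi_q\Big).
\]
Average over $T_q$ and $q$, using (\ref{eq:info}), $\|\Lambda\|_F^2\le N$ and
$|B|\le2N/t$. The risk is at most
\[
2\nu+\frac{128\rho}{t}+2\alpha\Big(\frac7{t^2}+\frac4t\Big)
\le2\nu+\frac{150\rho}{t}\le152(\eta+\nu).\qedhere
\]
\end{proof}

\section{Proofs of the lower bound and the minimax rates}

\subsection{Proof of Theorem \ref{thm:lower}}

By transposing, assume $d_1\le d_2$. Then $\rho/\sqrt{d_1}=\eta\sqrt p$. The
following lemma is an instance of Assouad's method \cite[Chapter~2]{Tsy}.

\begin{lemma}\label{lem:cube}
Let $\beta\le a<a+\delta\le\alpha$ with $a,\delta\le\rho/2$, and let $L\ge1$.
Put $l=\min\{d_1,\lfloor L\rfloor\}$, $h=(\sqrt{a+\delta}-\sqrt a)^2$, and
\[
v=\max\Big\{(1-p)^l,\ \tfrac12\big(1-p+pe^{-h/2}\big)^{2l}\Big\},\qquad
w=\min\Big\{1,\ \frac{\eta\sqrt{pL/2}}{\delta}\Big\}.
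\]
Then $\fM_R\ge vw\delta^2/16$ and $\fM_H\ge vwh/16$.
\end{lemma}

\begin{proof}
Let
$k=\big\lfloor\min\{d_1/l,\ (\rho/(2\delta))\sqrt{d_1/l}\}\big\rfloor$, which is
at least one. Split the first $kl$ rows into $k$ groups of $l$ rows. A
\emph{block} is the intersection of a group with a column. Give each block the
constant value $a$ or $a+\delta$, according to independent fair bits, and give
all other entries the value $a$.

The perturbation of the constant matrix $a$ has rank at most $k$ and Frobenius
norm at most $\delta\sqrt{kld_2}$. So the nuclear norm of the whole matrix is at
most $a\sqrt N+\delta k\sqrt{ld_2}\le\rho\sqrt N$, and the matrix lies in $\cS$.
The blocks cover a fraction $kl/d_1$ of the entries. This fraction is one if
$l=d_1$. Otherwise $l\ge L/2$, and
\[
\frac{kl}{d_1}\ge\frac12\min\Big\{1,\frac{\eta\sqrt{pl}}{2\delta}\Big\}\ge\frac w4.
\]

Fix a block and all the other bits. Let $P_0,P_1$ be the two possible laws of
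the data. They agree on the event that the block is unobserved, which has
probability $(1-p)^l$. Their affinity is
$\sum\sqrt{P_0P_1}=(1-p+pe^{-h/2})^l$, and the Cauchy--Schwarz inequality gives
$(\sum\sqrt{P_0P_1})^2\le2\sum\min\{P_0,P_1\}$. Thus
$\sum\min\{P_0,P_1\}\ge v$.

For any estimate of an entry in the block, the squared errors under the two
hypotheses add up to at least $\delta^2/2$, and the Hellinger losses to at least
$h/2$. The Bayes risks at that entry are therefore at least $v\delta^2/4$ and
$vh/4$. Summing over the covered entries proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\fM_D\ge\fM_H$ by (\ref{eq:elem}). It suffices to prove each term of
the bounds separately.

\emph{Missing entries.} Take $a=\beta$, $\delta=\Delta/2$ and $L=1/p$. If
$p\le1/2$, then $(1-p)^l\ge1/4$. If $p>1/2$, then $l=1$. So $v\ge(1-p)/4$ in
both cases. Also $w\delta^2\ge Q/4$ and $h\ge\delta^2/(4\alpha)$. Hence
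$\fM_R\gtrsim(1-p)Q$ and $\fM_H\gtrsim(1-p)Q/\alpha$.

\emph{Counting noise.} Suppose that
\[
\beta\le a\le\rho/2,\qquad a+\delta\le\alpha,\qquad
0<\delta^2\le\min\{a^2,\ a,\ \eta\sqrt a\},
\]
and take $L=a/(p\delta^2)\ge1$. Then $\delta^2/(6a)\le h\le\delta^2/a$, so
$plh\le1$. Consequently $(1-p+pe^{-h/2})^l\ge1-plh/2\ge1/2$ and $v\ge1/8$. Also
$w\ge1/2$. Lemma~\ref{lem:cube} gives $\fM_R\gtrsim\delta^2$ and
$\fM_H\gtrsim\delta^2/a$.

First choose $a=\max\{\beta,\alpha/2\}$ and
$\delta^2=\min\{\Delta^2/4,a,\eta\sqrt a\}$. This gives $\fM_R\gtrsim A_R$. If
$\beta>\alpha/2$, then $a=\beta$, and it also gives $\fM_H\gtrsim A_H$.

If $\beta\le\alpha/2$, choose instead $a=\min\{\theta,\alpha/2\}$ and
$\delta^2=\min\{a^2,a,\eta\sqrt a\}$. Since $\theta\ge\nu$ and
$\eta/\sqrt a\ge\nu$, we get
$\delta^2/a\ge\min\{\alpha/2,1,\nu\}\ge A_H/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

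When $p$ is close to one, the observed and unobserved entries must be treated
separately. We start with the observed ones.

\begin{lemma}[Risk on the observed entries]\label{lem:obs}
If $p>1/2$, there are estimators $X$ and $X'$ such that, for all $M\in\cS$,
\[
\frac1N\E\sum_{q\in\Omega}(M_q-X_q)^2\lesssim A_R,\qquad
\frac1N\E\sum_{q\in\Omega}D(M_q\|X'_q)\lesssim A_H.
\]
\end{lemma}

\begin{proof}
Note that $2m\ge N\ge d$. Take $X=\Mt$. The bound $\Delta^2$ is immediate. By
(\ref{eq:ls}) and the Cauchy--Schwarz inequality,
$\sum_\Omega(\Mt_q-M_q)^2\le\sum_\Omega(Y_q-M_q)^2$, which gives the bound
$\alpha$. The bound $\sqrt\alpha\,\eta$ is needed only when it is at most
$\Delta^2$. Then $\alpha\ge d/m$, and it follows from (\ref{eq:ls}) and
(\ref{eq:noise}).

We choose $X'$ according to the smallest term of $A_H$. The constant $\alpha$
attains $\Delta^2/\alpha$. The estimator $Y_q+1$ attains $1$, because
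(\ref{eq:elem}) and $M_q\E(Y_q+1)^{-1}\le1$ give
\[
\E D(M_q\|Y_q+1)\le M_q^2\,\E(Y_q+1)^{-1}-2M_q+(M_q+1)\le1.
\]
It remains to attain $\nu$ when $\nu\le1$. If $\beta\le1$, then $\theta\le1$ by
(\ref{eq:theta}). Hence $\eta\le\nu$ and $U_H\le2\nu$, so Theorem~\ref{thm:KL}
suffices.

Suppose now that $\beta>1$, so that $\theta=\beta$, and take $X'=\Mh$. Write
$\log(x/M_q)=f_q(x)-g_q(x)$, where
\[
f_q(x)=\max\{\log(x/M_q),-1\},\qquad g_q(x)=\max\{\log(M_q/x)-1,0\}.
\]
The families $(M_qf_q/3)$ and $(\beta g_q)$ are admissible, and
$0\le M_qg_q(x)\le D(M_q\|x)$.

Let $V_q=\max\{M_q/2-Y_q,0\}$ and $\zeta_q=V_q-\E V_q$. The Chernoff bound
$\Prob(Y_q\le M_q/2)\le e^{-M_q/8}$ and $M_q\ge1$ give $\E V_q\le0.45M_q$ and
$\E e^{V_q/4}\le2$. Hence
\[
M_q-Y_q\le0.95M_q+\zeta_q,\qquad\E e^{|\zeta_q|/4}\le4.
\]
The inequality $F(\Mh)\ge F(M)$ says that
$\sum_\Omega D(M_q\|\Mh_q)\le\sum_\Omega(Y_q-M_q)\log(\Mh_q/M_q)$. Combining
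these facts,
\[
\frac1{20}\sum_{q\in\Omega}D(M_q\|\Mh_q)
\le\sum_{q\in\Omega}(Y_q-M_q)f_q(\Mh_q)+\sum_{q\in\Omega}\zeta_qg_q(\Mh_q).
\]
By (\ref{eq:noise}) with $u=\beta$ and $w_q=M_q$, the first sum has expectation
at most $Cm\eta/\sqrt\beta$. By Lemma~\ref{lem:mult} with $b=4$ and $\kappa=3$,
the second has expectation at most $Cm\eta/\beta$. Both are at most $CN\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We first check that
\begin{equation}
U_R\le A_R+2Q,\qquad U_H\le A_H+3Q/\alpha. \label{eq:compare}
\end{equation}
We have $U_R\le\min\{\Delta^2,\sqrt\alpha\,\eta\}+Q$. This minimum equals $A_R$
if $\Delta^2\le\alpha$, and is at most $Q$ otherwise.

Similarly, $U_H\le\min\{\Delta^2/\alpha,\nu\}+Q/\alpha$. This minimum equals
$A_H$ unless $\Delta^2>\alpha$ and $\nu>1$. In that case
$\sqrt\theta\ge\alpha/(2\Delta)$: use $\theta>1$ if $\beta\le\alpha/2$, and
$\theta>\alpha/2$ otherwise. So $\nu\le2\Delta\eta/\alpha$, and the minimum is at
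most $2Q/\alpha$. This proves (\ref{eq:compare}).

For $p\le1/2$, all the claims follow from (\ref{eq:compare}) and
Theorems~\ref{thm:upper}--\ref{thm:lower}.

For $p>1/2$, estimate the entries in $\Omega$ as in Lemma~\ref{lem:obs}. For the
other entries, thin $\Omega$ to a Bernoulli$(1/2)$ sample $\Omega'$, and apply
least squares, or the estimator of Theorem~\ref{thm:KL}, to
$(\Omega',Y_{\Omega'})$. Thinning increases $\eta$ and $\nu$ by a factor of at
most $\sqrt2$. Moreover,
\[
\Prob(q\notin\Omega\mid\Omega',Y)\le2(1-p).
\]
The entries outside $\Omega$ therefore contribute at most $C(1-p)U_R$ to the
squared error risk and $C(1-p)U_H$ to the KL risk. Averaging the estimator over
the thinning does not increase these convex losses. By (\ref{eq:compare}),
\[
\fM_R\lesssim A_R+(1-p)Q,\qquad
\fM_H\le\fM_D\lesssim A_H+(1-p)Q/\alpha,
\]
which matches Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
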